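# Approximating robust hard-capacitated facility location within an absolute constant for any fixed number of failures

Claude

*Autonomous unpublished manuscript*

**Abstract** In *The Robust Capacitated Facility Location Problem* we open facilities with arbitrary hard capacities, and an adversary closes up to $\alpha$ of them. The demand, which may be split, is then assigned to the surviving facilities at metric costs. For every fixed $\alpha$ we give a deterministic polynomial-time algorithm that violates no capacity and has approximation ratio 1140, independent of $\alpha$. The ratio also holds when the demand is uncertain and given by an explicit list of scenarios. A larger constant holds when separate, reliable emergency facilities can be opened after the failures. The main tool is a rounding theorem in which each opened facility is responsible for only a constant amount of the fractional solution, at all distances and capacities simultaneously.

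**Keywords** Facility location · Approximation algorithm · Robust · Hard-capacitated · 2-Stage

## 1 Introduction

The *Uncapacitated Facility Location Problem* (UFL) asks for a set of facilities that minimizes the opening cost plus the cost of connecting the clients to them. In the *Capacitated Facility Location Problem* (CFL), each facility can be opened only once and can serve only a limited amount of demand. Both models assume that an opened facility stays in service.

When facilities can fail, capacities become much more important. Without capacities, a client who loses its facility moves to the nearest survivor. With capacities, that survivor may be full, and one failure may displace clients throughout the network. The planner must decide in advance how much spare capacity to build, where, and in how many pieces.

*The Robust Fault-Tolerant Facility Location Problem* (RFTFL) is the uncapacitated model in which an adversary closes up to $\alpha$ facilities, where $\alpha$ is a constant. Chechik and Peleg (2010) introduced it and obtained ratios 6.5 for $\alpha=1$ and $1.5+7.5\alpha$ in general. Li et al. (2012) improved the first to 5.236. Byrka et al. (2010) obtained $\alpha+5+4/\alpha$ and showed that the natural LP has integrality gap at least $\alpha+1$. The best published ratio that we know is $\alpha+4$, due to Cai et al. (2012), whose paper is our starting point. They also introduced a soft-capacitated version, which they reduce to RFTFL by moving the price of capacity into the connection cost. That reduction does not apply to capacity that is fixed before the failures.

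For CFL with non-uniform capacities and no failures, Pál et al. (2001) gave the first constant ratio. It was improved to $3+2\sqrt2+\varepsilon$ by Zhang et al. (2005) and to $5+\varepsilon$ by Bansal et al. (2012), all by local search. The natural LP has unbounded gap, and An et al. (2017) found a relaxation with constant gap. Models with both capacities and worst-case disruptions have been studied computationally (An et al. 2014; Cheng et al. 2019; Hu et al. 2026). We know of no approximation ratio for them that is independent of the number of failures.

In this paper we give such a ratio for *The Robust Capacitated Facility Location Problem* (RCFL), which contains both RFTFL and CFL. For every fixed $\alpha$ our algorithm is a polynomial-time 1140-approximation (Theorem 2). It allows an explicit list of demand scenarios, under either the expected or the worst-case objective. The only step whose running time is exponential in $\alpha$ is finding the worst failure for a given solution (Theorem 3). We also obtain a constant ratio for *The 2-Stage Robust Capacitated Facility Location Problem* (TSRCFL), in which separate emergency facilities can be opened afterwards (Theorem 4). We have not optimized the constants. Some constant is unavoidable, since UFL has no approximation scheme unless P = NP (Guha and Khuller 1999).

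Our rounding gives each opened facility a *territory*, a set of candidate facilities with small total fractional opening. Whichever opened facilities fail, the survivors can replace all of the fractional solution outside the territories of the failed ones. A damaging attack on the rounded solution therefore yields a valid inequality that the fractional solution violates.

We use several known ideas. The inequality is of knapsack-cover type, and alternating between rounding and cutting follows Carr et al. (2000). Using an approximation algorithm for separation follows Carr and Vempala (2002). Capacities are treated as priorities, as in Chakrabarty et al. (2010). Lemma 5 adapts the primal-dual method of Jain and Vazirani (2001), with capacity in the role that time has in Ye and Zhang (2006). Lemma 6 uses nested nets (cf. Krauthgamer and Lee 2004), and Lemma 7 is a weighted form of a coloring theorem of Asinowski et al. (2013). The new ingredients are the territories and the comparison in Lemma 2.

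Section 2 defines the problems. Section 3 reduces RCFL to a rounding problem, which Sect. 4 solves. Section 5 treats TSRCFL, and Sect. 6 concludes. Throughout, all data are rational, and distances are symmetric and satisfy the triangle inequality. Demands may be split. For unit demands no splitting is needed, by integrality of flows.

## 2 Definition

We are given a set of facilities $\mathcal F$ and a set of clients $\mathcal D$ in a finite metric space $(V,c)$, where distinct points may be at distance zero. Facility $i$ has an opening cost $f_i\ge0$ and a positive integer capacity $u_i$. For a vector $a$ and a set $S$ we write $a(S)=\sum_{i\in S}a_i$. The connection cost of a demand vector $d\in\mathbb Z_{\ge0}^{\mathcal D}$ to a set $S$ of facilities is

$$\operatorname{conn}(S,d)=\min\Big\{\sum_{i\in S,\,j\in\mathcal D}c(i,j)x_{ij}\;:\;\sum_{i\in S}x_{ij}=d_j\ \ \forall j,\quad \sum_jx_{ij}\le u_i\ \ \forall i,\quad x\ge0\Big\}.$$

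It is $\infty$ if there is no feasible assignment.

In RCFL we are also given a list $\Omega$ of scenarios and a nonempty list $\mathcal P$ of probability vectors on $\Omega$. Scenario $\omega$ has a demand vector $d^\omega$ and a failure budget $\alpha_\omega\le\alpha$. Let

$$Q_\omega(S)=\max_{A\subseteq S,\ |A|\le\alpha_\omega}\operatorname{conn}(S\setminus A,d^\omega).$$

The aim is to choose $S\subseteq\mathcal F$ minimizing

$$f(S)+\max_{p\in\mathcal P}\sum_\omega p_\omega Q_\omega(S).$$

With one scenario this is RFTFL with hard capacities. A single vector $p$ gives the expectation over scenarios, and the list of unit vectors gives the worst case. We call $S$ *feasible* if every $Q_\omega(S)$ is finite, and we assume that $\mathcal F$ is feasible.

TSRCFL is an extension of RCFL. Each scenario has a set $\mathcal E_\omega\subseteq V$ of emergency facilities, disjoint from $\mathcal F$, with their own costs and capacities. These are opened after the scenario and the failures are known, and they do not fail. In the definition of $Q_\omega$, the function $\operatorname{conn}(\cdot,d^\omega)$ is replaced by

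$$\operatorname{rec}_\omega(S)=\min_{E\subseteq\mathcal E_\omega}\big(f(E)+\operatorname{conn}(S\cup E,d^\omega)\big).$$

We next define the rounding problem. A *potential* is a function $\varphi:V\to\mathbb R_{\ge0}$ that is 1-Lipschitz, that is, $|\varphi(q)-\varphi(q')|\le c(q,q')$ for all $q,q'$. Given fractional openings $y\ge0$, we call $y(S)$ the *mass* of $S$.

Let $\mu>0$, and let $G$ and $M$ be sets of facilities. We call $M$ a *$\mu$-proxy* for $(G,y)$ if for every potential $\varphi$ there is a set $X\subseteq G$ such that

$$\sum_{i\in G\setminus X}y_iu_i\varphi(i)\le28\mu\sum_{m\in M}u_m\varphi(m),\tag{1}$$

$$y\big(\{i\in X:c(i,q)\le\varphi(q)/152\}\big)\le2\mu\qquad\forall q\in V.\tag{2}$$

Thus $M$ covers the fractional capacity of $G$, except for a set that has little mass near any one point.

Let $N$ be a set of facilities with $y_i\le\mu$ for all $i\in N$. A *$\mu$-rounding* of $(N,y)$ consists of a set $M\subseteq N$ and a *territory* $Z_m\subseteq N$ for each $m\in M$. Writing $Z(A)=\bigcup_{m\in A}Z_m$, we require that

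- $f(M)\le\frac5\mu\sum_{i\in N}f_iy_i$;
- $y(Z_m)\le3\mu$ for every $m\in M$;
- for every $A\subseteq M$, the set $M\setminus A$ is a $\mu$-proxy for $(N\setminus Z(A),y)$.

This definition involves neither the demands nor $\alpha$.

## 3 Reduction

We now reduce RCFL to computing $\mu$-roundings. We use two published results.

**(CFL)** For every fixed $\varepsilon>0$, metric CFL with non-uniform hard capacities and splittable demands has a deterministic polynomial-time $(3+2\sqrt2+\varepsilon)$-approximation algorithm (Zhang et al. 2005). We use it with ratio 5.9.

**(Ellipsoid)** Given a strong separation oracle for a rational polyhedron $P$, and a bound on its facet or vertex complexity, one can find a point of $P$ or show that $P$ is empty in oracle-polynomial time (Grötschel et al. 1988, Theorem 6.4.1).

We apply the second result to procedures that, given a point, either separate it from $P$ or *accept*. If $P$ is nonempty, it leads to an accepted point after polynomially many calls, because a point of $P$ cannot be separated.

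The first lemma is the usual duality for transportation problems.

**Lemma 1** *We have $\operatorname{conn}(S,d)=\sup_\varphi\big(\sum_jd_j\varphi(j)-\sum_{i\in S}u_i\varphi(i)\big)$, where $\varphi$ ranges over all potentials.*

*Proof* For a feasible $x$, multiply $\varphi(j)\le c(i,j)+\varphi(i)$ by $x_{ij}$ and sum. This shows that the supremum is at most $\operatorname{conn}(S,d)$.

If $u(S)<d(\mathcal D)$, constant potentials make the supremum infinite. The case $d=0$ is trivial. Otherwise LP duality gives numbers $a_j$ and $b_i\ge0$ with $a_j\le b_i+c(i,j)$ and $\sum_jd_ja_j-\sum_iu_ib_i=\operatorname{conn}(S,d)$. The potential $\varphi(q)=\min_{i\in S}(b_i+c(i,q))$ satisfies $\varphi(j)\ge a_j$ and $\varphi(i)\le b_i$, so it attains this value. □

The next lemma shows that a proxy can replace a random set of facilities. The facilities of $L$ below may be completely full, so the proof cannot afford any error in their terms.

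**Lemma 2** *Let $M$ be a $\frac1{180}$-proxy for $(G,y)$, and let $L$ be a set of facilities disjoint from $G\cup M$. Let $T$ be a random subset of $G$ with $\Pr[i\in T]\le6y_i$ for all $i\in G$. Then for every $d$,*

$$\operatorname{conn}(L\cup M,d)\le190\,\mathbb E\operatorname{conn}(L\cup T,d).$$

*Proof* Fix a potential $\varphi$ and a set $X$ satisfying (1) and (2). With $c(q,\emptyset)=\infty$, define

$$\varphi_T(q)=\min\{\varphi(q),\,152\,c(q,T\cap X)\},\qquad\psi(q)=\mathbb E\,\varphi_T(q).$$

The function $\varphi_T$ is 152-Lipschitz and vanishes on $T\cap X$. By (2) and the union bound,

$$\Pr[\varphi_T(q)\ne\varphi(q)]\le6\cdot\tfrac2{180}=\tfrac1{15}.$$

Hence $\frac{14}{15}\varphi\le\psi\le\varphi$. At any two given points, $\varphi_T$ agrees with $\varphi$ except with probability at most $\frac2{15}$. So $\psi$ has Lipschitz constant at most $1+\frac2{15}\cdot152\le22$.

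Let $g=\varphi/\psi$, with $g=1$ where $\varphi=0$, and let $\chi_T=g\varphi_T$. Then $1\le g\le\frac{15}{14}$, and

$$\mathbb E\,\chi_T=\varphi,\qquad0\le\chi_T\le\tfrac{15}{14}\varphi,\qquad\chi_T=0\text{ on }T\cap X.\tag{3}$$

We bound the Lipschitz constant of $\chi_T$. For any points $q,q'$ we have $\varphi_T(q')\le\frac{15}{14}\psi(q')$ and

$$\psi(q')\big(g(q)-g(q')\big)=g(q)\big(\psi(q')-\psi(q)\big)+\varphi(q)-\varphi(q').$$

Therefore

$$\begin{aligned}|\chi_T(q)-\chi_T(q')|&\le g(q)\,|\varphi_T(q)-\varphi_T(q')|+\varphi_T(q')\,|g(q)-g(q')|\\&\le\tfrac{15}{14}\big(152+\tfrac{15}{14}\cdot22+1\big)\,c(q,q')\le190\,c(q,q').\end{aligned}$$

So $\chi_T/190$ is a potential, and Lemma 1 gives

$$\sum_jd_j\chi_T(j)-\sum_{i\in L}u_i\chi_T(i)\le190\operatorname{conn}(L\cup T,d)+\sum_{i\in T}u_i\chi_T(i).$$

Take expectations. By (3), the left side becomes exactly $\sum_jd_j\varphi(j)-\sum_{i\in L}u_i\varphi(i)$. By (3) and (1), the last sum has expectation at most

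$$6\cdot\tfrac{15}{14}\sum_{i\in G\setminus X}y_iu_i\varphi(i)\le6\cdot\tfrac{15}{14}\cdot\tfrac{28}{180}\sum_{m\in M}u_m\varphi(m)=\sum_{m\in M}u_m\varphi(m).$$

Move this term to the left, take the supremum over $\varphi$, and apply Lemma 1. □

**Lemma 3** *Suppose that $\frac1{180}$-roundings can be computed in polynomial time. Given rational vectors $y\in[0,1]^{\mathcal F}$ and $C\in\mathbb R_{\ge0}^\Omega$, we can find one of the following, in time $(|\mathcal F|+1)^\alpha$ times a polynomial:*

*(a) a set $S$ with $f(S)\le900\sum_if_iy_i$ and $Q_\omega(S)\le1140\,C_\omega$ for all $\omega$;*

*(b) a linear inequality of polynomial size that is violated by $(y,C)$ and satisfied by $(\mathbf 1_{S^*},Q(S^*))$ for every feasible $S^*$.*

*Proof* Let $\mu=\frac1{180}$, $L=\{i:y_i\ge\mu\}$ and $N=\mathcal F\setminus L$. Compute a $\mu$-rounding $M$ of $(N,y)$ and let $S=L\cup M$. Then $f(S)\le900\sum_if_iy_i$.

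Try every scenario and every failure set. Either (a) holds, or we find $\omega$ and $A\subseteq S$ with $|A|\le\alpha_\omega$ and

$$\operatorname{conn}(S\setminus A,d^\omega)>1140\,C_\omega.\tag{4}$$

In the second case put $k=|A\cap M|$, $Z=Z(A\cap M)$ and $G=N\setminus Z$. For $T\subseteq G$ let $\kappa(T)=\operatorname{conn}((L\setminus A)\cup T,d^\omega)$, and let $\mathcal T$ be the family of sets $T$ with $\kappa(T)<\infty$. Consider the following system in the variables $\lambda_0$ and $\lambda_i$, $i\in G$:

$$\lambda\ge0,\qquad\sum_{i\in G}\lambda_iy_i+\lambda_0C_\omega\le\tfrac16,\tag{5}$$

$$\lambda(T)+\lambda_0\kappa(T)\ge1\qquad\forall T\in\mathcal T.\tag{6}$$

We claim that it is feasible. Otherwise LP duality gives weights $\theta_T\ge0$, $T\in\mathcal T$, of total at least $\frac16$, with

$$\sum_{T\ni i}\theta_T\le y_i\quad\forall i\in G,\qquad\sum_T\theta_T\kappa(T)\le C_\omega.$$

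Normalizing them gives a random set $T$ with $\Pr[i\in T]\le6y_i$ and $\mathbb E\,\kappa(T)\le6C_\omega$. Since $M\setminus A$ is a $\mu$-proxy for $(G,y)$, Lemma 2 contradicts (4).

We next find $\lambda$ satisfying (5) and

$$\lambda(T)+\lambda_0\kappa(T)\ge1/5.9\qquad\forall T\in\mathcal T.\tag{7}$$

If $\mathcal T$ is empty, take $\lambda=0$. Otherwise run the ellipsoid method on (5)–(6). At a point satisfying (5), apply the CFL algorithm with demand $d^\omega$, distances $\lambda_0c$, opening costs $0$ on $L\setminus A$, and opening costs $\lambda_i$ on $G$. A solution of cost less than 1 gives a violated constraint (6). If the solution returned costs at least 1, then (7) holds and we accept. As the system is feasible, some point is accepted.

We output the following inequality in the variables $(y',C')$:

$$5.9\Big(\sum_{i\in G}\lambda_iy'_i+\lambda_0C'_\omega\Big)+\frac{y'(Z)}{k+1}\ge1.\tag{8}$$

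Since $y(Z)\le3\mu k=k/60$, its left side at $(y,C)$ is less than $\frac{59}{60}+\frac1{60}=1$.

Now let $S^*$ be feasible. If $|S^*\cap Z|\ge k+1$, the last term alone gives (8). Otherwise the set $S^*\cap((A\cap L)\cup Z)$ has at most $|A\cap L|+k\le\alpha_\omega$ members, so the adversary can close it. The survivors lie in $(L\setminus A)\cup T$, where $T=S^*\cap G$. Hence $\kappa(T)\le Q_\omega(S^*)$, and (8) follows from (7). □

**Lemma 4** *If $\frac1{180}$-roundings can be computed in polynomial time, then RCFL has a 1140-approximation algorithm with running time $(|\mathcal F|+1)^\alpha$ times a polynomial.*

*Proof* For a number $K$, let $P_K$ be the convex hull of the points $(\mathbf 1_{S^*},Q(S^*))$ with $S^*$ feasible and of cost at most $K$. Its vertices have polynomial size.

Run the ellipsoid method on $P_K$. At a point $(y,C)$, first check the valid constraints

$$0\le y\le1,\qquad C\ge0,\qquad\sum_if_iy_i+\sum_\omega p_\omega C_\omega\le K\quad\forall p\in\mathcal P.$$

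If they hold, apply Lemma 3. Case (b) separates the point. In case (a) we accept, and $S$ costs at most $1140K$.

The run accepts whenever $K\ge\mathrm{OPT}$. All solution costs are multiples of $1/\Delta$ for a computable integer $\Delta$ of polynomial size. Binary search over these multiples finds an accepting value $K$ such that $K=0$ or the run for $K-1/\Delta$ does not accept. In both cases $K\le\mathrm{OPT}$. □

## 4 The robust capacitated facility location problem

It remains to construct a $\mu$-rounding of $(N,y)$. We first choose a set of *anchors* and group facilities into stars around them. We then open further facilities within each star.

**Lemma 5** *We can find in polynomial time a set $W\subseteq N$ of anchors, with $f(W)\le\frac1\mu\sum_{i\in N}f_iy_i$, that has the following property. Whenever $q\in V$ and the set*

$$B(q,R,\tau)=\{i\in N:c(i,q)\le R,\ u_i\ge\tau\}$$

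*has mass at least $\mu$, some $w\in W$ satisfies $u_w\ge\tau$ and $c(w,q)\le3R$.*

*Proof* It suffices to consider the polynomially many triples in which $R$ is a distance and $\tau$ is a capacity. List those whose sets have mass at least $\mu$, by nondecreasing $R$. Give each set $B$ in turn the largest weight $z_B\ge0$ that keeps $\sum_{B'\ni i}z_{B'}\le f_i$ for all $i$. Call $i$ *tight* if equality holds. After its turn, $B$ contains a tight facility $i_B$, and every later set containing $i_B$ receives weight zero.

Scan the tight facilities by nonincreasing capacity. Add each to $W$ unless it shares a set of positive weight with a current member of $W$. Every set of positive weight then contains at most one anchor, so

$$f(W)\le\sum_Bz_B\le\frac1\mu\sum_Bz_B\,y(B)\le\frac1\mu\sum_{i\in N}f_iy_i.$$

Let $B=B(q,R,\tau)$ be in the list. If $i_B\in W$, we are done. Otherwise $i_B$ shares a set of positive weight with an anchor $w$ such that $u_w\ge u_{i_B}\ge\tau$. That set comes no later than $B$, so its radius is at most $R$. Thus $c(w,q)\le2R+R$. □

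Let $N'$ be the set of $i\in N$ for which some anchor has capacity at least $u_i$. For $i\in N'$, let $\sigma(i)$ be the distance to the nearest such anchor.

**Lemma 6** *We can partition $N'$ in polynomial time into stars $\Sigma_w$, $w\in W$, with $w\in\Sigma_w$, such that*

*(a) every $i\in\Sigma_w$ satisfies $u_i\le u_w$ and $c(i,w)\le3\sigma(i)$;*

*(b) the radii $r(w)=\max_{i\in\Sigma_w}c(i,w)$ satisfy $\min\{r(w),r(w')\}\le4c(w,w')$ for all $w\ne w'$.*

*Proof* Scale so that all nonzero distances are at least 1, and let $W_{-1}=W$. For $\ell\ge0$, obtain $W_\ell$ by scanning $W_{\ell-1}$ by nonincreasing capacity, keeping an anchor if it is farther than $2^\ell$ from all those already kept. By induction, every anchor has a member of $W_\ell$ of at least the same capacity within distance $1+2+\dots+2^\ell<2^{\ell+1}$.

Put every anchor in its own star. Put any other $i$ with $\sigma(i)=0$ in the star of an anchor attaining $\sigma(i)$. For each remaining $i$, define its level $\ell$ by $2^\ell\le\sigma(i)<2^{\ell+1}$. Take an anchor attaining $\sigma(i)$, move to a member $w$ of $W_\ell$ as above, and put $i$ in $\Sigma_w$. Then $u_w\ge u_i$ and

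$$c(i,w)<\sigma(i)+2^{\ell+1}\le\min\{3\sigma(i),\,2^{\ell+2}\}.$$

This proves (a).

For (b) we may assume that both radii are positive. Let $r(w)$ and $r(w')$ be attained by facilities of levels $\ell$ and $\ell'$, say with $\ell\le\ell'$. Both anchors belong to $W_\ell$, so $c(w,w')>2^\ell>r(w)/4$. □

Arrange each star $\Sigma_w$ from left to right by nondecreasing distance from $w$, with $w$ first.

**Lemma 7** *For each star we can find in polynomial time a set $H_w\subseteq\Sigma_w$, with $f(H_w)\le\frac4\mu\sum_{i\in\Sigma_w}f_iy_i$, that has the following property. For every interval $I$ of the star and every $\tau$, if the set $\{i\in I:u_i\ge\tau\}$ has mass at least $\mu$, then it meets $H_w$.*

*Proof* We follow Asinowski et al. (2013). Let $n=|\Sigma_w|$, and replace each $i$ by $\lfloor4ny_i/\mu\rfloor\le4n$ adjacent copies. Insert the copies into their positions one at a time, by nonincreasing capacity. We color some of them with $n$ colors and maintain two conditions on the inserted copies:

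- two copies of the same color have at least $n-1$ copies between them;
- a run of consecutive copies that misses a color has length at most $3n-3$.

An insertion preserves the first condition. For each color, it can create one run of length $3n-2$ that misses this color. Among the middle $n$ copies of that run, each of the other $n-1$ colors occurs at most once, so one copy is uncolored. Giving it the missing color preserves the first condition and restores the second for this color.

A set $\{i\in I:u_i\ge\tau\}$ of mass at least $\mu$ has at least $4n-n$ copies. They are consecutive at the moment when exactly the copies of capacity at least $\tau$ have been inserted, so they include every color. Let $H_w$ consist of the facilities having a copy in the cheapest color class. That class costs at most $\frac1n\cdot\frac{4n}\mu\sum_{i\in\Sigma_w}f_iy_i$. □

Let $M=W\cup\bigcup_wH_w$, and call its members *markers*. Lemmas 5 and 7 give $f(M)\le\frac5\mu\sum_{i\in N}f_iy_i$.

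We now define the territories. In each star, insert the markers one at a time by nonincreasing capacity, beginning with the anchor. At any moment, a *gap* is the interval strictly between two consecutive inserted markers, or the interval strictly to the right of the rightmost one. The anchor *creates* the first gap. Every later marker splits one gap and *creates* the two resulting gaps. Thus the creator of a gap is always a marker at one of its ends.

The *content* of a gap is the set of non-markers in it whose capacity exceeds that of every marker in it. A content has mass less than $\mu$. Indeed, if it is nonempty and $\tau$ is its least capacity, then the gap contains no marker of capacity at least $\tau$, and Lemma 7 applies.

The territory $Z_m$ consists of $m$ and the contents of the gaps that $m$ creates. There are at most two such gaps and $y_m\le\mu$, so $y(Z_m)\le3\mu$.

**Lemma 8** *Let $A\subseteq M$, let $I$ be an initial interval of a star $\Sigma_w$, and let $\tau>0$. Let $t$ be the number of markers in $I\setminus A$ of capacity at least $\tau$. Then*

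$$y\big(\{i\in I\setminus Z(A):u_i\ge\tau\}\big)\le3\mu t+\mu.$$

*If $I=\Sigma_w$, the bound is $3\mu t$.*

*Proof* If $\tau>u_w$, the set is empty. Otherwise consider the gaps at the moment when exactly the markers of capacity at least $\tau$ have been inserted. Call a gap *exceptional* if its left end is in $I$ and its right end is a marker outside $I$. There is at most one exceptional gap, and there is none if $I=\Sigma_w$.

Let $i\in I\setminus Z(A)$ with $u_i\ge\tau$. If $i$ is a marker, it is one of the $t$ counted markers, because $A\subseteq Z(A)$. Otherwise $i$ lies in a gap whose left end is in $I$. All markers inside this gap have capacity below $\tau$, so $i$ belongs to its content. If the gap is not exceptional, its creator lies in $I$ and has capacity at least $\tau$. The creator is not in $A$, because $i\notin Z(A)$.

So the set is covered by the territories of the $t$ counted markers and the content of the exceptional gap. □

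**Lemma 9** *For every $A\subseteq M$, the set $M\setminus A$ is a $\mu$-proxy for $(N\setminus Z(A),y)$.*

*Proof* Fix a potential $\varphi$. For each anchor $w$ consider the initial interval

$$I_w=\{i\in\Sigma_w:c(i,w)\le\tfrac34\varphi(w)\}.$$

Let $\tau_w$ be the largest capacity of a marker in $I_w\setminus A$, or 0 if there is none. Define

$$G_w=\{i\in I_w\setminus Z(A):u_i\le\tau_w\},\qquad X=(N\setminus Z(A))\setminus\bigcup_wG_w.$$

We first prove (1). Let $t(\tau)$ count the markers in $I_w\setminus A$ of capacity at least $\tau$. For $0<\tau\le\tau_w$ we have $t(\tau)\ge1$, so the bound of Lemma 8 is at most $4\mu t(\tau)$. Hence

$$\sum_{i\in G_w}y_iu_i=\int_0^{\tau_w}y(\{i\in G_w:u_i\ge\tau\})\,d\tau\le4\mu\int_0^{\tau_w}t(\tau)\,d\tau=4\mu\sum_{m\in(M\cap I_w)\setminus A}u_m.$$

On $I_w$ the values of $\varphi$ lie between $\frac14\varphi(w)$ and $\frac74\varphi(w)$, so weighting both sides by $\varphi$ loses a factor of at most 7. The stars are disjoint, and summing over them gives (1).

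We now prove (2). Fix $q$, and let $R=\varphi(q)/152$ and $B=\{i\in X:c(i,q)\le R\}$. Let $B_0$ be the set of $i\in B$ for which the members of $B$ of capacity at least $u_i$ have mass less than $\mu$. Considering a member of $B_0$ of least capacity shows that $y(B_0)<\mu$.

Let $i\in B\setminus B_0$. By Lemma 5, $i\in N'$ and $\sigma(i)\le4R$. By Lemma 6(a), the anchor $w$ of its star satisfies

$$c(i,w)\le12R,\qquad c(w,q)\le13R,\qquad\tfrac34\varphi(w)\ge\tfrac34(152-13)R\ge104R.$$

Thus $i\in I_w$. Since $i\in X$, we get $u_i\ge\tau_w+1$.

Any two anchors arising in this way are within $26R$ of each other. By Lemma 6(b), all but at most one of them have $r(w)\le104R$, and therefore $I_w=\Sigma_w$. Apply Lemma 8 to each of these intervals $I_w$ with $\tau=\tau_w+1$, so that $t=0$. The stars with $I_w=\Sigma_w$ contribute no mass to $B\setminus B_0$, and the remaining star contributes at most $\mu$. Hence $y(B)\le2\mu$. □

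We have verified all three requirements of a $\mu$-rounding, which gives the following theorem.

**Theorem 1** *For every rational $\mu>0$ and every rational $y\in[0,\mu]^N$, a $\mu$-rounding of $(N,y)$ can be computed deterministically in polynomial time.*

Together with Lemma 4, this proves our main result.

**Theorem 2** *There is a deterministic 1140-approximation algorithm for The Robust Capacitated Facility Location Problem with metric costs, splittable demands and explicitly listed scenarios. It violates no capacity. Its running time is $(|\mathcal F|+1)^\alpha$ times a polynomial in the input size, and so is polynomial for every fixed $\alpha$.*

Failure sets are enumerated only in Lemma 3, to look for (4). Suppose instead that for each $\omega$ we can find a failure set of connection cost at least $Q_\omega(S)/\rho$, where $\rho\ge1$. If one of these sets satisfies (4), we cut as before. Otherwise $Q_\omega(S)\le1140\rho\,C_\omega$ for all $\omega$, and we accept.

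**Theorem 3** *Given an oracle that finds a $\rho$-approximate worst failure set for any $S$ and $\omega$, RCFL has a $1140\rho$-approximation algorithm that runs in oracle-polynomial time, even when $\alpha$ is part of the input.*

Theorem 2 also covers soft capacities when copies are bought in advance, demands are polynomially bounded, and the adversary closes individual copies. It suffices to provide $\alpha+\max_\omega d^\omega(\mathcal D)$ copies at each location, since further copies are never useful.

## 5 The 2-stage robust capacitated facility location problem

We use the same algorithm with $\mu=\frac1{360}$. The following lemma replaces Lemma 2.

**Lemma 10** *Let $G,M\subseteq\mathcal F$, where $M$ is a $\frac1{360}$-proxy for $(G,y)$, and let $L\subseteq\mathcal F\setminus(G\cup M)$. Let $T$ be a random subset of $G$ with $\Pr[i\in T]\le6y_i$. Then*

$$\operatorname{rec}_\omega(L\cup M)\le300\,\mathbb E\operatorname{rec}_\omega(L\cup T).$$

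*Proof* Let $E_T\subseteq\mathcal E_\omega$ attain $\operatorname{rec}_\omega(L\cup T)$, and extend $y$ to $\mathcal E_\omega$ by $y_i=\Pr[i\in E_T]/6$. Let $L'=\{i\in\mathcal E_\omega:y_i\ge\frac1{360}\}$ and $G'=\mathcal E_\omega\setminus L'$. Theorem 1, with $A=\emptyset$, gives a $\frac1{360}$-proxy $M'\subseteq G'$ for $(G',y)$ with

$$f(L'\cup M')\le1800\sum_{i\in\mathcal E_\omega}f_iy_i=300\,\mathbb Ef(E_T).$$

Adding the inequalities (1), and the inequalities (2), for the two proxies shows that $M\cup M'$ is a $\frac1{180}$-proxy for $(G\cup G',y)$. Apply Lemma 2 with the fixed set $L\cup L'$ and the random set $T\cup(E_T\setminus L')$. Since extra facilities cannot increase the connection cost,

$$\operatorname{conn}(L\cup M\cup L'\cup M',d^\omega)\le190\,\mathbb E\operatorname{conn}(L\cup T\cup E_T,d^\omega).$$

Adding the two bounds proves the lemma. □

We now repeat the proof of Lemma 3 with $\mu=\frac1{360}$. The set $S$ has $f(S)\le1800\sum_if_iy_i$. For each $\omega$ and $A$, the CFL algorithm finds a second-stage solution of cost at most $5.9\operatorname{rec}_\omega(S\setminus A)$. We accept if all these solutions cost at most $5.9\cdot1800\,C_\omega=10620\,C_\omega$.

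Otherwise some pair has $\operatorname{rec}_\omega(S\setminus A)>1800\,C_\omega$. Put $\kappa(T)=\operatorname{rec}_\omega((L\setminus A)\cup T)$. The system (5)–(6) is then feasible by Lemma 10. To reach (7), we add the facilities of $\mathcal E_\omega$, with opening costs $\lambda_0f_i$, to the CFL instance used for separation. Inequality (8) remains violated because $y(Z)\le k/120$. It remains valid because $\operatorname{rec}_\omega$ does not increase when facilities are added. The proof of Lemma 4 now gives the following theorem.

**Theorem 4** *For every fixed $\alpha$, there is a deterministic polynomial-time 10620-approximation algorithm for The 2-Stage Robust Capacitated Facility Location Problem, with metric costs, splittable demands, explicitly listed scenarios, and emergency facilities that are separate from $\mathcal F$ and do not fail.*

This includes a penalty $\pi_j$ for each unit of unmet demand of client $j$. In scenario $\omega$, attach to each client $j$ with positive demand a free emergency facility of capacity $d_j^\omega$, by an edge of length $\pi_j$. If another client uses this facility, then some demand of $j$ is served elsewhere. By the triangle inequality, exchanging the two assignments does not increase the cost.

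## 6 Concluding remark

We have shown that, for any fixed number of failures, robust metric facility location with hard capacities can be approximated within one absolute constant. The constant is large, and without capacities the ratio $\alpha+4$ is smaller unless $\alpha$ exceeds 1136. It would be valuable to bring it close to the ratios known for CFL.

Our proof does not cover soft capacities bought in advance when one failure destroys all copies at a location. There a single failure can remove both a facility with a large fractional opening and a marker, and the count behind (8) no longer holds. We leave open whether a ratio independent of $\alpha$ is possible in that model.

## References

- An HC, Singh M, Svensson O (2017) LP-based algorithms for capacitated facility location. SIAM J Comput 46:272–306
- An Y, Zeng B, Zhang Y, Zhao L (2014) Reliable p-median facility location problem: two-stage robust models and algorithms. Transp Res B 64:54–72
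- Asinowski A, Cardinal J, Cohen N, et al (2013) Coloring hypergraphs induced by dynamic point sets and bottomless rectangles. In: WADS, pp 73–84
- Bansal M, Garg N, Gupta N (2012) A 5-approximation for capacitated facility location. In: ESA, pp 133–144
- Byrka J, Ghodsi M, Srinivasan A (2010) LP-rounding algorithms for facility-location problems. arXiv:1007.3611
- Cai S, Yang W, Tang Y (2012) Approximating soft-capacitated facility location problem with uncertainty. arXiv:1207.0271
- Carr R, Fleischer L, Leung V, Phillips C (2000) Strengthening integrality gaps for capacitated network design and covering problems. In: SODA, pp 106–115
- Carr R, Vempala S (2002) Randomized metarounding. Random Struct Algorithms 20:343–352
- Chakrabarty D, Grant E, Könemann J (2010) On column-restricted and priority covering integer programs. In: IPCO, pp 355–368
- Chechik S, Peleg D (2010) Robust fault tolerant uncapacitated facility location. In: STACS, pp 191–202
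- Cheng C, Adulyasak Y, Rousseau LM (2019) Robust facility location under demand uncertainty and facility disruptions. Report CIRRELT-2019-53
- Grötschel M, Lovász L, Schrijver A (1988) Geometric algorithms and combinatorial optimization. Springer, Berlin
- Guha S, Khuller S (1999) Greedy strikes back: improved facility location algorithms. J Algorithms 31:228–248
- Hu H, Li J, Tang J, Zeng B (2026) Two-stage robust bilevel optimization model for facility location considering operational service level under disruption risk. arXiv:2603.21225
- Jain K, Vazirani V (2001) Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. J ACM 48:274–296
- Krauthgamer R, Lee JR (2004) Navigating nets: simple algorithms for proximity search. In: SODA, pp 798–807
- Li Y, Xu D, Du D, Xiu N (2012) Improved approximation algorithms for the robust fault-tolerant facility location problem. Inf Process Lett 112:361–364
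- Pál M, Tardos É, Wexler T (2001) Facility location with nonuniform hard capacities. In: FOCS, pp 329–338
- Ye Y, Zhang J (2006) An approximation algorithm for the dynamic facility location problem. Comb Optim Commun Netw 18:623–637
- Zhang J, Chen B, Ye Y (2005) A multiexchange local search algorithm for the capacitated facility location problem. Math Oper Res 30:389–403
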